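\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb E}

\title{Diversity and the Cost of Adaptation\\ in Minority Games with Many Histories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the deterministic Minority Game with real histories, step payoffs, two strategies per player, and random initial preferences of diversity $\rho$. For $N$ players and $D\to\infty$ possible histories, we prove that the collective loss per step over the first $T$ steps is asymptotically $\sqrt N\,[(2\pi\rho)^{-1/2}+(D/T)(\pi\rho/8)^{1/2}]$. The conditions are $\rho\ge1/\ln N$ and, with margins that are powers of $\ln N$, $\rho D\ll N$ and $D\sqrt{1+\rho}\ll T\ll\rho N$. Thus $D$ may come within a polylogarithmic factor of $N$. In this range the loss is least at $\rho=2T/(\pi D)$. For fixed $\rho$ we also find the limiting distribution of the decisions. When $D$ is polylogarithmically below $N^{2/3}$, no upper limit on $T$ is needed. When $D$ is polylogarithmically below $N^{1/2}$ and $\rho$ is fixed, we prove the steady-state variance law that Wong, Lim and Luo derived heuristically for $D\ll\ln N$.
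\end{abstract}

\section{Introduction}

When many players learn from the same public signal, they tend to react together and overshoot. Spreading out their initial opinions weakens this reaction, but it also makes the population slower to correct its errors. It is natural to ask how much efficiency can be gained in this way, and at what price.

In this paper, we address the question in the Minority Game (MG) \cite{cz}, where $N$ players respond to one of $D$ possible histories. Its behavior is governed by the complexity $\alpha=D/N$. Simulations and replica calculations locate a phase transition at $\alpha_c\approx0.34$, below which the outcome depends on the initial conditions \cite{savit,cmz}. Biased or dispersed initial scores are known to reduce the fluctuations \cite{hc,marsili}. In particular, for a batch game with random histories, Heimel and Coolen \cite{hc} found a solution whose fluctuations at small $\alpha$ are of order $\sqrt D$ instead of $\sqrt N$.

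Previous work by Wong, Lim and Luo \cite{wll} introduced a diversity parameter $\rho$ into the original game. They argued that each step corrects the response to the current history by a fixed amount and leaves the other responses unchanged. This gives a variance scaling as $\rho^{-1}$ and a convergence time scaling as $\rho^{1/2}$. Their derivation requires every pair of strategies to be held by many players, that is, $D\ll\ln N$. Wong, Lim and Gao \cite{wlg} developed the theory further, mainly for small memory. An exact analysis of antipersistence is available for the game containing every possible player \cite{acosta}, whose population is again exponential in $D$.

The obstacle at larger $D$ is that a player who switches strategy changes her response to many histories at once. This cross-talk cannot simply be averaged, because the history is generated by the same strategies. We will instead bound it simultaneously along all possible histories. This yields an asymptotically exact formula for the collective loss, transient included, with $D$ as large as $N$ divided by a power of $\ln N$. At such $D$ the result covers a finite horizon, which extends far beyond the convergence time. Below roughly $N^{2/3}$ it covers all times, and below roughly $N^{1/2}$, at fixed $\rho$, we also obtain the variance.

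\section{The Minority Game}

We use the model of \cite{wll} with two strategies per player. The numbers $N$ and $R$ are odd, and $\rho=R/N$ is the \emph{diversity}. A history $\mu$ is a string of the last $m$ winning decisions, so $D=2^m$. Player $i$ draws two independent uniform strategies in $\{\pm1\}^D$, written $\omega_i\pm\xi_i$. The entries $\xi_i^\mu$ are thus independent, with values $-1,0,1$ and probabilities $\frac14,\frac12,\frac14$.

Each player assigns each of $R$ initial virtual points to one of her strategies by a fair coin. Let $2h_i$ be the initial lead of $\omega_i+\xi_i$, so that $h_i\in\mathbb Z+\frac12$. At every step she follows her leading strategy. The minority decision wins, and each strategy gains or loses a virtual point according to whether it prescribed that decision.

As in \cite{wlg}, let $k_\mu(t)$ be the sum of the winning decisions that followed history $\mu$ before time $t$. The vector $k\in\mathbb Z^D$ determines all virtual points, and the collective response to $\mu$ is
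\[
A^\mu(k)=\sum_{i=1}^N\bigl[\omega_i^\mu+\xi_i^\mu\sgn(h_i+\xi_i\cdot k)\bigr].
\]
We write $A(k)$ for the vector of responses. If $\mu_t$ is the current history and $\mathbf e_\mu$ is a unit coordinate vector, then
\[
A_t=A^{\mu_t}(k(t)),\qquad b_t=-\sgn A_t,\qquad k(t+1)=k(t)+b_t\mathbf e_{\mu_t}.
\]
The next history is obtained by appending $b_t$ to $\mu_t$ and dropping the oldest entry. We start from $k(0)=0$ and any $\mu_0$. There are no ties, so the evolution is deterministic.

Losers outnumber winners by $|A_t|$, which is therefore the \emph{loss} of collective wealth at step $t$. The variance $\sigma^2$ of the number of players choosing $+1$ is a quarter of the variance of $A_t$ over time.

\section{Main Features of the MG with Many Histories}

Put $L=\ln N$. The following theorems hold for a sufficiently large absolute constant $C$, along any sequence of games with
\begin{equation}\label{H}
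D\to\infty,\qquad \frac1L\le\rho\le\frac{N}{DL^{2C}}.
\end{equation}
Their conclusions hold with probability tending to one, uniformly in the initial history and in the stated values of $T$.

\begin{theorem}\label{t1}
Assume \eqref{H}. For
\begin{equation}\label{T}
L^4D\sqrt{1+\rho}\le T\le R/L^{C},
\end{equation}
the loss per step satisfies
\begin{equation}\label{loss}
\frac1T\sum_{t<T}|A_t|=(1+o(1))\sqrt N\left(\frac1{\sqrt{2\pi\rho}}+\frac DT\sqrt{\frac{\pi\rho}8}\right).
\end{equation}
\end{theorem}

The first term is the cost of overshooting, and the second is the cost of the transient. At fixed $\rho$ the memory may be as long as $\log_2N-O(\ln\ln N)$, whereas the phase transition is predicted at $\log_2N-O(1)$.

Suppose the length of the game is given, with $L^9D\le T\le N/L^{2C}$. Among the diversities covered by Theorem \ref{t1}, the asymptotically best one is
\[
\rho_*=\frac{2T}{\pi D},\qquad\text{with loss per step }(1+o(1))\sqrt{ND/T}.
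\]
For the longest of these games the loss per step is about $L^C\sqrt D$, compared with $\sqrt{2N/\pi}$ for coin tossing. Hence diversity alone brings the loss in the original game within a polylogarithmic factor of the scale found in \cite{hc}.

Next we describe the individual steps. Their natural unit is
\[
\delta=N\Pr(h_i=\tfrac12)=(1+o(1))\sqrt{2N/(\pi\rho)}.
\]

\begin{theorem}\label{t2}
Assume \eqref{H} and \eqref{T}, and let $R/N$ tend to a fixed $\rho\in(0,\infty)$. Let $\phi$ be the fractional part of a centered Gaussian variable of variance $\pi\rho/2$. The empirical distribution of $A_t/\delta$, $t<T$, converges weakly to the equal mixture of the laws of $\phi$ and $\phi-1$. At all but $o(T)$ steps, the winning decision is opposite to that at the previous occurrence of the same history.
\end{theorem}

\begin{theorem}\label{t3}
Assume \eqref{H} and $D\le N^{2/3}/L^C$. Then $k(t)$ is bounded, the game is eventually periodic, and Theorems \ref{t1} and \ref{t2} hold without the upper limit on $T$. If in addition $D\le N^{1/2}/L^C$ and $R/N\to\rho\in(0,\infty)$, the variance on the periodic attractor satisfies
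\[
\frac{\sigma^2}N\to\frac{f(\rho)}{2\pi\rho},\qquad
f(\rho)=\frac13+\frac1{\pi^2}\sum_{j\ge1}\frac{e^{-\pi^3\rho j^2}}{j^2}.
\]
\end{theorem}

The last formula is the large-$D$ form of the law proposed in \cite{wll}.

To see the physical picture, consider the sum of the players' leading scores. Up to a constant it is the convex function
\[
F(k)=\sum_i\bigl[\omega_i\cdot k+|h_i+\xi_i\cdot k|\bigr],
\]
whose gradient at lattice points is $A(k)$. The game is a coordinate descent on $F$ with unit steps. Diversity smooths $F$ into approximately $F(0)+A(0)\cdot k+\delta|k|^2/2$. Each step then changes $F$ by about $\delta/2-|A_t|$, while the total available decrease is about $ND/(2\delta)$. This suggests a total loss of $\delta T/2+ND/(2\delta)$, which is \eqref{loss}. The same two terms are familiar from regret bounds for gradient descent \cite{zink}.

The difficulty is that the history might keep some players switching at nearly every step. Sections \ref{walks} and \ref{players} show that no history can do this to enough players to matter. Section \ref{dyn} then treats the dynamics.

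Below, $N$ is large and \eqref{H} holds. We write $c$ for positive absolute constants and $\Lambda$ for powers of $L$ with absolute exponents. Both may change from line to line, and neither depends on $C$. The Euclidean norm is $|\cdot|$.

\section{Walks of the History}\label{walks}

The history moves on the de Bruijn graph \cite{cm,jhj}, whose $2D$ edges are the pairs $(\mu,b)$. Consider any walk $(\mu_t,b_t)_{t<T}$ on this graph, whether or not the game generates it. For a time interval $I$, let $n_e(I)$ count the uses of edge $e$, and put
\[
\ell_\mu(I)=n_{\mu,+}(I)+n_{\mu,-}(I),\qquad x_\mu(I)=n_{\mu,+}(I)-n_{\mu,-}(I),\qquad r(I)=|n(I)|.
\]
Write $x(t)=x([0,t))$, and call $r=r([0,T))$ the \emph{norm} of the walk. We have
\[
r(I)\le|\ell(I)|,\qquad |x(I)|\le|\ell(I)|\le\sqrt2\,r(I),\qquad |I|\le r(I)\sqrt{2D}.
\]
We also use the truncated size
\[
[z]_y=\Bigl(\sum_j\min(z_j^2/y^2,1)\Bigr)^{1/2}.
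\]
It satisfies the triangle inequality and is nonincreasing in $y$. For $0\le a\le1$ we have $a[z]_y\le[az]_y\le[z]_y$.

The first lemma says that a walk cannot favor some histories without moving the scores.

\begin{lemma}\label{flow}
(a) For $p=2$ and $p=\infty$,
$\bigl|\ell(I)-(|I|/D)\mathbf 1\bigr|_p\le m(|x(I)|_p+2)$.

(b) If $(n,x,\tau)$ is a convex combination of triples $(n(I),x(I),|I|)$, then for $y\ge1$,
\[
[n]_y\le cm([x]_y+m)+\frac{c\tau}{y\sqrt D}.
\]
\end{lemma}

\begin{proof}
(a) Let $\Pi$ average a function over the two predecessors of a vertex. It contracts both norms, and $\Pi^m$ is the global average. Counting arrivals at $\nu$ gives $\ell_\nu=(\Pi\ell)_\nu\pm(\Pi x)_\nu$, apart from unit corrections at the two ends of the walk. Now use $\ell-\Pi^m\ell=\sum_{j<m}\Pi^j(\ell-\Pi\ell)$.

(b) Close each of the walks with $m$ extra steps. This does not decrease $n$, and increases $\tau$ and $[x]_y$ by at most $m$. We may therefore assume that inflow equals outflow at every vertex.

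Put $g(e)=\exp(-n_e/y)$. At a vertex, let $g_1,g_2$ be its values on the incoming edges and $g_3,g_4$ those on the outgoing edges. Then $g_1g_2=g_3g_4$. Since each edge enters one vertex and leaves one vertex,
\[
\sum_\mu(g_1-g_2)^2=\sum_\mu(g_3-g_4)^2\le[x]_y^2.
\]
Both pairs enclose their common geometric mean. Hence an incoming and an outgoing value differ by at most $|g_1-g_2|+|g_3-g_4|$.

Let $e_0,e_1,\dots$ be the edges of a stationary simple random walk on the graph. We have shown that $\E(g(e_0)-g(e_1))^2\le4[x]_y^2/D$. The edges $e_0$ and $e_{m+1}$ are independent, so the triangle inequality gives
\[
\sum_e(g(e)-\bar g)^2\le4(m+1)^2[x]_y^2,
\]
where $\bar g$ is the mean of $g$. Finally, $[n]_y\le2|1-g|$ and $0\le1-\bar g\le\tau/(2Dy)$.
\end{proof}

Call a set of times \emph{$w$-separated} if $r([t,t'))\ge w$ for any two of its elements $t<t'$. We next show that the scores cannot often be near a subspace of low dimension.

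\begin{lemma}\label{geom}
Consider a walk of length $T\le N^2$ and norm $r$. Let $w,\lambda,d\ge1$, and let $V$ be an affine subspace of dimension at most $d$. Suppose that $\mathcal N$ is $w$-separated, and that each $t\in\mathcal N$ has a point $v_t\in V$ with $[x(t)-v_t]_w\le\lambda$. Then
\[
|\mathcal N|\le1+cL(md)^4\lambda r/w.
\]
\end{lemma}

\begin{proof}
Let $K$ be a large constant times $(md)^2$. Fix a level $y\in\{w,2w,4w,\dots\}$. Starting from $s_0=\min\mathcal N$, let $s_i$ be the first element of $\mathcal N$ after $s_{i-1}$ with $[n([s_{i-1},s_i))]_y>K\lambda$. Suppose this produces $s_0,\dots,s_M$. We claim that
\begin{equation}\label{M}
M\le r/(\lambda y).
\end{equation}

Let $M\ge1$. By Carath\'eodory's theorem, the average of the $M$ points $(v_{s_i}-v_{s_{i-1}},\,s_i-s_{i-1})$ is a convex combination of at most $d+2$ of them. Let $(n,x,\tau)$ be the same combination of the triples of the intervals $[s_{i-1},s_i)$. One weight is at least $1/(d+2)$, so $[n]_y>K\lambda/(d+2)$.

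On the other hand, $\tau\le r\sqrt{2D}/M$. Also, $x$ differs from $x([s_0,s_M))/M$ by at most $2d+6$ terms of the form $a(x(t)-v_t)$ with $|a|\le1$. Lemma \ref{flow}(b) gives
\[
\frac{K\lambda}{d+2}\le cm\Bigl(\frac r{My}+d\lambda+m\Bigr).
\]
By the choice of $K$, this forces \eqref{M}.

Now divide $\mathcal N$ into classes of consecutive elements, cutting just before each $s_i$, $i\ge1$, of every level at least $y$. These partitions coarsen as $y$ grows, and the one at level $y$ has at most $1+2r/(\lambda y)$ classes. The interval $I$ from the first to the last time of a class satisfies $[n(I)]_y\le K\lambda$. Summing over these intervals, define
\[
H_y=\sum_I\sum_e\psi_y(n_e(I)),\qquad \psi_y(z)=\min(z^2/y,z).
\]
The function $\psi_y$ is superadditive on $[0,\infty)$, and
\[
\psi_y(z)-\psi_{2y}(z)\le2y\min\bigl(z^2/(2y)^2,1\bigr).
\]
For $y\le r/\lambda$ it follows that
\[
H_y\le H_{2y}+\Bigl(1+\frac r{\lambda y}\Bigr)2yK^2\lambda^2\le H_{2y}+4K^2\lambda r.
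\]
For $y>r/\lambda$ we have $H_y\le r^2/y\le\lambda r$. Hence $H_w\le cLK^2\lambda r$.

Any gap $J$ between consecutive elements of $\mathcal N$ has $\sum_e\psi_w(n_e(J))\ge w$, by separation. Superadditivity shows that at most $H_w/w$ gaps lie inside classes of level $w$. At most $2r/(\lambda w)$ gaps lie between such classes.
\end{proof}

\section{Response of the Players}\label{players}

Let $\xi$ be the strategy difference of one player. Along a fixed walk, her preference moves by $\xi\cdot x(t)$. The increments are dependent, since histories recur in an arbitrary pattern. Nevertheless, her preference is unlikely to linger near any value.

The proof combines the Fourier and sumset method of Hal\'asz \cite{halasz} with dissociated sets, as used in inverse Littlewood--Offord theory \cite{tv}. Lemma \ref{geom} takes the place of local nondeterminism in the theory of local times \cite{berman}. We use Kneser's inequality \cite{kneser}: the sum of two nonempty compact subsets of a circle is either the whole circle or has measure at least the sum of their measures.

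\begin{lemma}\label{occ}
Fix a walk of length $T\le N^2$ and norm $r$, a number $1\le w\le r$, and a $w$-separated set $\mathcal T$. With probability at least $1-N^{-30}$, no interval of length $w$ contains $\xi\cdot x(t)$ for more than $\Lambda r/w$ times $t\in\mathcal T$.
\end{lemma}

\begin{proof}
Put $p=\lceil40L\rceil$. Given $t_0$, write $\bar x_t=(x(t)-x(t_0))/w$. Let $Q$ count the tuples $(t_0,\dots,t_p)\in\mathcal T^{p+1}$ with $|\xi\cdot\bar x_{t_j}|\le1$ for all $j$. An interval that is hit at $M$ times gives $Q\ge M^{p+1}$. By Markov's inequality, it suffices to prove
\begin{equation}\label{Q}
\E Q\le|\mathcal T|(\Lambda r/w)^p+1.
\end{equation}

Let $\|z\|$ be the Euclidean distance from $z$ to the integer lattice. Then
\[
\E e^{2\pi i\xi\cdot z}=\prod_\mu\cos^2(\pi z_\mu)\le e^{-4\|z\|^2}.
\]
Majorize the indicator of $[-1,1]$ by a constant times $(\sin(\pi u/2)/u)^2$, whose Fourier transform is bounded and supported in $[-\frac12,\frac12]$. A given tuple is then counted with probability at most $c^p(|E|+e^{-4L^4})$, where $|E|$ is the volume of
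\[
E=\Bigl\{\theta\in[-\tfrac12,\tfrac12]^p:\Bigl\|\sum_j\theta_j\bar x_{t_j}\Bigr\|\le L^2\Bigr\}.
\]
There are $e^{O(L^2)}$ tuples, so the exponential terms contribute at most $1$ in total.

Given $t_0,\dots,t_{j-1}$, define
\[
\Theta_j(t)=\Bigl\{\theta\in[-1,1]:\Bigl\|\theta\bar x_t+\sum_{1\le i<j}\theta_i\bar x_{t_i}\Bigr\|\le2L^2\text{ for some }\theta_i\in[-1,1]\Bigr\}.
\]
If two points of $E$ agree in all coordinates after the $j$th, the difference of their $j$th coordinates lies in $\Theta_j(t_j)$. Fubini's theorem gives $|E|\le\prod_j|\Theta_j(t_j)|$. Thus \eqref{Q} follows if $\sum_{t\in\mathcal T}|\Theta_j(t)|\le\Lambda r/w$ for every choice of the earlier times. By dyadic decomposition, it is enough to show that
\begin{equation}\label{Nl}
|\mathcal N_\lambda|\le\Lambda\lambda r/w,\qquad
\mathcal N_\lambda=\{t\in\mathcal T:|\Theta_j(t)|\ge1/\lambda\},
\end{equation}
for powers of two $1\le\lambda\le N^2$.

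Let $t\in\mathcal N_\lambda$. The set $\Theta_j(t)$ is compact and symmetric, with maximum $\theta^*\in[1/(2\lambda),1]$. By Kneser's inequality, the $2\lambda$-fold sum of its nonnegative part covers the circle $\mathbb R/\theta^*\mathbb Z$. After adding at most $2\lambda$ copies of $\pm\theta^*$, every number in $[0,1]$ is a sum of at most $4\lambda$ elements of $\Theta_j(t)$. Hence for each integer $1\le l\le5L$ there are coefficients $|\theta_{il}(t)|\le4\lambda$ with
\begin{equation}\label{near}
\Bigl\|2^{-l}\bar x_t+\sum_{1\le i<j}\theta_{il}(t)\bar x_{t_i}\Bigr\|\le8\lambda L^2.
\end{equation}

Take any $d=\lceil L^4\rceil$ distinct times in $\mathcal N_\lambda$. The $2^d$ subset sums of their arrays $(\theta_{il}(t))$ lie in a box that is covered by $e^{O(L^3)}$ cubes of side $N^{-3}$. Two subset sums share a cube. Subtracting them gives coefficients $\epsilon_t\in\{0,\pm1\}$, not all zero, with $|\sum_t\epsilon_t\theta_{il}(t)|\le N^{-3}$ for all $i,l$.

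Put $z=\sum_t\epsilon_t\bar x_t$. Since $|\bar x_t|\le N^2$, Eq.~\eqref{near} gives $\|2^{-l}z\|\le9d\lambda L^2$ for all these $l$. Every real $a$ with $|a|\le N^3$ satisfies
\[
\sum_{1\le l\le5L}\|2^{-l}a\|^2\ge\min(a^2,1)/16.
\]
Therefore $[z]_1\le\lambda'$, where $\lambda'=\Lambda\lambda$.

Choose a maximal subset of $\mathcal N_\lambda$ whose vectors $\bar x_t$ have no nontrivial $\{0,\pm1\}$-combination $z$ with $[z]_1\le\lambda'$. It has fewer than $d$ elements. By maximality, every $\bar x_t$ with $t\in\mathcal N_\lambda$ is within truncated distance $\lambda'$ of their span. Lemma \ref{geom} now gives \eqref{Nl}.
\end{proof}

A \emph{signed walk} is a walk together with arbitrary signs $v_t=\pm1$. For $q\in\mathbb Z+\frac12$, define
\[
S(q)=\sum_{t<T}v_t\,\xi^{\mu_t}\sgn(q+\xi\cdot x(t)).
\]

\begin{lemma}\label{one}
Fix a signed walk of length $T\le N^2$ and norm $r$. With probability at least $1-N^{-20}$,
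\begin{equation}\label{reg}
\max_t|\xi\cdot x(t)|\le\Lambda r\qquad\text{and}\qquad\sup_q|S(q)|\le\Lambda r.
\end{equation}
\end{lemma}

\begin{proof}
Put $V_I=\sum_{t\in I}v_t\xi^{\mu_t}$. By Hoeffding's inequality, $|V_I|$ and $|\xi\cdot x(I)|$ are at most $Lr(I)$ for all intervals $I$, except with probability $e^{-cL^2}$.

Bisect $[0,T)$ repeatedly down to single steps, obtaining a tree of depth $O(L)$. Let $s_I=\sgn(q+\xi\cdot x(\min I))$, and let $I'$ denote the parent of $I$. Then
\[
S(q)=s_{[0,T)}V_{[0,T)}+\sum_{I\ne[0,T)}(s_I-s_{I'})V_I.
\]
A term vanishes unless $|q+\xi\cdot x(\min I')|\le Lr(I')$. Hence
\[
|S(q)|\le Lr+4L\sum_Ir(I)\,\mathbf 1\{|q+\xi\cdot x(\min I)|\le Lr(I)\}.
\]
Group the intervals by depth and by the power of two $w$ with $w\le r(I)<2w$. There are $O(L^2)$ groups, and in each the left endpoints are $w$-separated. Apply Lemma \ref{occ} to every group. Each then contributes at most $\Lambda r$, simultaneously for all $q$.
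\end{proof}

We now sum over the population. The bounds hold for all walks at once, so they apply to the walk that the players generate.

\begin{lemma}\label{pop}
With probability tending to one, the following holds whenever $\sqrt D\le s\le X\le\sqrt R$, $k\in\mathbb Z^D$ and $|k|\le X$. Put $\varepsilon=(\sqrt D/\delta)^{1/2}+X^2/R$.

(a) For every walk of norm at most $s$,
\[
\sum_t\bigl|A^{\mu_t}(k+x(t))-A^{\mu_t}(k)-\delta x_{\mu_t}(t)\bigr|\le\Lambda\varepsilon\delta s^2.
\]

(b) For every $x\in\mathbb Z^D$ with $|x|\le2s$,
\[
\bigl|F(k+x)-F(k)-A(k)\cdot x-\delta|x|^2/2\bigr|\le\Lambda\varepsilon\delta s^2.
\]

(c) We have $A^\mu(k)=A^\mu(0)+\delta(1-\gamma_\mu)k_\mu+\delta Z_\mu$, where $\gamma$ and $Z$ depend on $k$, with $0\le\gamma_\mu\le4X^2/R$ and $|Z|\le\Lambda\sqrt{DX/\delta}$.
\end{lemma}

\begin{proof}
Let $P_j=\Pr(h_i=j)$ and $P=P_{1/2}=\delta/N$. Ratios of consecutive binomial coefficients give
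\begin{equation}\label{flat}
0\le P-P_j\le2Pj^2/R.
\end{equation}
We use Bernstein's inequality in the following form. If independent variables satisfy $\sum_i\E|Y_i|^j\le j!\,WB^j$ for all $j\ge2$, their sum is within $cB(\sqrt{WH}+H)$ of its mean, except with probability $2e^{-H}$. After rounding $s$ and $X$ up to integers, there are $e^{O(DL)}$ choices of $s,X,k,x$. Note that $\delta\ge\sqrt D$ by \eqref{H}.

(a) The walk has length $T\le s\sqrt{2D}\le N^2$. We remove the absolute values by maximizing over signs $v_t$. Put
\[
Y(q,\xi)=S(q)-\sgn(q)\sum_tv_t\xi^{\mu_t},\qquad Y_i=Y(h_i+\xi_i\cdot k,\xi_i).
\]
We must compare $\sum_iY_i$ with $\delta\sum_tv_tx_{\mu_t}(t)$. Since $S(q)=\sum_tv_t\xi^{\mu_t}$ for large $q$, we have $|Y|\le2\sup_q|S(q)|$.

Call a player \emph{regular} for a signed walk if \eqref{reg} holds. This does not depend on $k$. There are $D4^\tau$ signed walks of length $\tau$, and each has $\tau$ or more irregular players with probability at most $N^{-19\tau}$. We may thus assume that every signed walk of length $\tau\le N^2$ has fewer than $\tau$ irregular players.

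For a player who is irregular for the whole walk, partition $[0,T)$ into the maximal intervals of the bisection tree for which she is regular. This is possible because everyone is regular for single steps. Each such interval contributes at most $\Lambda s$ to $\sup_q|S(q)|$, and she is irregular for its parent. Charging these contributions to the parents gives
\[
\sum_{i\text{ irregular}}|Y_i|\le\Lambda s\sum_{I\text{ in the tree}}|I|\le\Lambda sT\le\Lambda s^2\sqrt D.
\]

For a regular player, $|Y|\le\Lambda s$, and $Y=0$ unless $|q|\le\Lambda s$. For any $\xi$, summing over half-integers gives
\[
\sum_qY(q,\xi)=2\sum_tv_t\xi^{\mu_t}\,\xi\cdot x(t).
\]
This has mean $\sum_tv_tx_{\mu_t}(t)$, to which irregular $\xi$ contribute at most $2N^{-16}$. By \eqref{flat}, the sum of the $Y_i$ over regular players therefore has mean
\[
\delta\sum_tv_tx_{\mu_t}(t)+O(\Lambda\delta s^2X^2/R).
\]
Apply Bernstein's inequality to $Y_i\mathbf 1\{i\text{ regular}\}$ with $B=\Lambda s$, $W=\Lambda\delta s$ and $H=L^2s\sqrt D$. The deviation is at most $\Lambda\delta s^2(\sqrt D/\delta)^{1/2}$. This $H$ allows a union bound over all $s,X,k$ and all signed walks of length at most $s\sqrt{2D}$.

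(b) Take $Y=|q+\xi\cdot x|-|q|-(\xi\cdot x)\sgn q$. It vanishes unless $|q|\le|\xi\cdot x|$, lies between $0$ and $2|\xi\cdot x|$, and has $\sum_qY=(\xi\cdot x)^2$. By \eqref{flat}, the population sum has mean $\delta|x|^2/2+O(\delta s^2X^2/R)$. Since $\xi\cdot x$ is sub-Gaussian on the scale $s$, Bernstein's inequality applies with $B=cs$, $W=c\delta s$ and the same $H$.

(c) Averaging first over $\xi^\mu$ gives
\[
\E\,\xi^\mu\sgn(h+\xi\cdot k)=\tfrac12\sgn(k_\mu)\Pr\Bigl(\Bigl|h+\sum_{\nu\ne\mu}\xi^\nu k_\nu\Bigr|<|k_\mu|\Bigr).
\]
By \eqref{flat}, this is $P(1-\gamma_\mu)k_\mu$ with $\gamma_\mu$ as stated. For a unit vector $v$, apply Bernstein's inequality to $(v\cdot\xi_i)[\sgn(h_i+\xi_i\cdot k)-\sgn h_i]$ with $B=c$, $W=c\delta X$ and $H=L^2D$. A union bound over $k$ and a $\frac12$-net of at most $5^D$ unit vectors gives $\delta|Z|\le\Lambda\sqrt{\delta XD}$.
\end{proof}

\section{Dynamics of the MG}\label{dyn}

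Put $U=A(0)/\delta$ and $G=D(1+\rho)$. The components of $A(0)$ are independent sums of $N$ fair signs. Hence, with probability tending to one,
\[
|U|^2=(1+o(1))ND/\delta^2\le cG,\qquad |U|_\infty\le L\sqrt\rho.
\]
When $\rho$ converges, we may also assume that the empirical law of the $U_\mu$ approaches the Gaussian law of variance $\pi\rho/2$. We work on these events and that of Lemma \ref{pop}. The rest of the argument is deterministic.

Let $X_0=\sqrt R/L^\kappa$. We choose the constant $\kappa$ large, and then $C$ much larger. By \eqref{H}, $\delta\ge cL^C\sqrt D$ and $G\le2L^{2-2C}R$. In particular, the factor $\Lambda\varepsilon$ in Lemma \ref{pop} is at most $L^{-10}$ when $X\le X_0$.

Define
\[
a_t=A_t/\delta,\qquad u(t)=U+k(t),\qquad z_t=a_t-u_{\mu_t}(t).
\]
The picture of \cite{wll} corresponds to $z_t=0$. Our potential is
\[
\Phi(t)=\frac{F(k(t))-F(0)}\delta+\frac{|U|^2}2.
\]
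When $|k(t)|\le X_0$, Lemma \ref{pop}(b) at the origin gives
\begin{equation}\label{quad}
\bigl|\Phi(t)-|u(t)|^2/2\bigr|\le L^{-10}(|k(t)|^2+D),\qquad |k(t)|^2\le c(\Phi(t)_++G).
\end{equation}

\begin{lemma}\label{win}
Suppose $|k(t)|\le X$ for $t\in I=[t_1,t_2)$, where $L^2\sqrt D\le X\le X_0$. Put
\[
\Gamma=\Phi(t_1)-\Phi(t_2),\qquad J=|I|+D+\Gamma_+,\qquad \eta=\sqrt{X/\delta}.
\]
Then, for some $\beta\le\min(L^{-6},\Lambda\eta)$,
\begin{align}
\Gamma&\ge-D-|I|/L,\label{w1}\\
\sum_{t\in I}|a_t|&=|I|/2+\Gamma+O(\beta J),\label{w2}\\
\sum_{t\in I}|z_t|&\le\Lambda\eta J.\label{w3}
\end{align}
\end{lemma}

\begin{proof}
Since $\delta\le N/\sqrt R$, we have $\eta^2\ge\rho X/\sqrt R$. Together with $\rho\ge1/L$, this gives
\begin{equation}\label{eta}
(1+\sqrt\rho)X^2/R\le\Lambda\eta.
\end{equation}
Let $\beta$ be $L^4$ times the factor $\Lambda\varepsilon$ of Lemma \ref{pop}. It satisfies both stated bounds.

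Cut $I$ into successive maximal windows of norm at most $s=L^2\sqrt D$. Consider a window with starting time $t_0$, length $\tau$ and displacement $x$, and put
\[
\tilde a_t=A^{\mu_t}(k(t_0))/\delta+k_{\mu_t}(t)-k_{\mu_t}(t_0).
\]
Lemma \ref{pop}(a) gives $\sum|a_t-\tilde a_t|\le\beta D$ over the window. We have the identity
\[
\sum(b_t\tilde a_t+\tfrac12)=A(k(t_0))\cdot x/\delta+|x|^2/2.
\]
As $b_ta_t=-|a_t|$, Lemma \ref{pop}(b) shows that $\Phi$ changes over the window by
\begin{equation}\label{step}
\sum(\tfrac12-|a_t|)+O(\beta D).
\end{equation}

Successive values of $\tilde a_t$ at the same history differ by one, and history $\mu$ takes at least $|x_\mu|$ distinct values. Therefore
\[
\sum|\tilde a_t|\ge\frac{\tau-D}2\qquad\text{and}\qquad\sum|\tilde a_t|\ge\frac{|x|^2-D}4.
\]
By the first bound, no window raises $\Phi$ by more than $D$.

Call a window \emph{short} if it is not the last and $\tau<LD$. Its norm exceeds $s-1$, so Lemma \ref{flow}(a) gives $|x|\ge L\sqrt D/2$. By the second bound, a short window lowers $\Phi$ by at least $D$. There are at most $1+|I|/(LD)$ other windows. This proves \eqref{w1}, and shows that the total number of windows is at most $2J/D$. Summing \eqref{step} proves \eqref{w2}.

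For \eqref{w3}, apply Lemma \ref{pop}(c) at $k(t_0)$. With $\mu=\mu_t$, and $\ell$ counting visits in the window,
\[
z_t=a_t-\tilde a_t+Z_\mu-\gamma_\mu k_\mu(t_0),\qquad
|k_\mu(t_0)|\le|a_t|+|z_t|+|U|_\infty+\ell_\mu.
\]
Over a window, $\sum|Z_{\mu_t}|\le|\ell||Z|\le\Lambda\eta D$ and $\sum\ell_{\mu_t}\le2s^2$. Summing over the windows and using \eqref{eta}, we obtain
\[
\sum_{t\in I}|z_t|\le\Lambda\eta J+\frac{4X^2}R\sum_{t\in I}\bigl(|a_t|+|z_t|+L\sqrt\rho\bigr).
\]
Absorb the $z_t$ terms on the left, and use \eqref{w2} and \eqref{eta}.
\end{proof}

The next lemma says that a history which occurs often enough forgets its initial imbalance.

\begin{lemma}\label{coord}
Let $I=[t_1,t_2)$, and let $E_\mu$ be the sum of $|z_t|$ over the visits to $\mu$ during $I$. Then
\[
u_\mu(t_2)^2\le c(1+E_\mu)+2u_\mu(t_1)^2\,\mathbf 1\{\ell_\mu(I)<2|u_\mu(t_1)|\}.
\]
\end{lemma}

\begin{proof}
Call a visit \emph{wrong} if $b_tu_\mu(t)\ge0$. Then $|u_\mu(t)|\le|z_t|$. The quantity $(|u_\mu|-1)_+^2$ increases by at most $2|z_t|$ at a wrong visit, and does not increase otherwise. Its final value is thus at most $y^2+2E_\mu$, where $y$ is the minimum of $|u_\mu|$ on $[t_1,t_2]$.

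Always $y\le|u_\mu(t_1)|$. If $y>1$ and $\ell_\mu(I)\ge2|u_\mu(t_1)|$, then $u_\mu$ keeps its sign and at least $y/2$ visits are wrong. In that case $y^2\le2E_\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
As long as $|k|$ has not exceeded $X_0$, Eqs.~\eqref{quad} and \eqref{w1} give
\begin{equation}\label{growth}
|k(t)|^2\le c(G+t/L).
\end{equation}
For $t\le R/L^C$ the right side is $o(X_0^2)$. Since $k$ moves by unit steps, it stays within radius $X_0$ throughout this period.

Let $T_1=\lceil L^4\sqrt{DG}\rceil$, the first time allowed by \eqref{T}. By \eqref{growth}, $|k(T_1)|^2\le cL^3G$. Lemma \ref{flow}(a) then shows that the walk up to $T_1$ has norm at most $cL^4\sqrt G$. Applying Lemma \ref{pop}(a) at the origin gives
\[
\sum_{t<T_1}|z_t|\le cG/L^2.
\]
Lemma \ref{flow}(a) also shows that all but $cD/L^3$ histories occur at least $T_1/(2D)\ge2|U|_\infty$ times. The exceptional histories contribute at most $cG/L$ to $|U|^2$. By Lemma \ref{coord} and \eqref{quad},
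\[
\Phi(T_1)\le c(D+G/L).
\]

For $T\ge T_1$, Eq.~\eqref{w1} bounds $\Phi(T)$ above, and Eqs.~\eqref{quad} and \eqref{growth} bound it below. They give $\Phi(T)=o(T+G)$. Since $T+G\le c(T+|U|^2)$, Eq.~\eqref{w2} yields
\[
\sum_{t<T}|a_t|=(1+o(1))\,\frac{T+|U|^2}2.
\]
Multiplying by $\delta/T$ gives \eqref{loss}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Now $G=o(T)$, and $\eta\le cL^{-\kappa/2}$ at $X=X_0$. Since $\kappa$ is large, \eqref{w3} gives $\sum_{t<T}|z_t|=o(T)$. Theorem \ref{t1} then gives $\sum_{t<T}|u_{\mu_t}(t)|=T/2+o(T)$.

Let $u,u'$ be the values of $u_\mu$ at two consecutive visits to $\mu$. They lie in $U_\mu+\mathbb Z$ and differ by one. Summing over all such pairs and all histories,
\begin{equation}\label{pairs}
\sum(|u|+|u'|-1)\le2\sum_{t<T}|u_{\mu_t}(t)|-T+D=o(T).
\end{equation}
Every term is nonnegative. Let $\phi_\mu$ be the fractional part of $U_\mu$. Unless $\{u,u'\}=\{\phi_\mu,\phi_\mu-1\}$, the term is at least $2\min(\phi_\mu,1-\phi_\mu)$.

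By Lemma \ref{flow}(a) and \eqref{growth},
\[
\sum_\mu\bigl|\ell_\mu([0,T))-T/D\bigr|\le m\sqrt D\,(|k(T)|+2)=o(T).
\]
The empirical law of the $\phi_\mu$ tends to that of $\phi$, which has no atoms. It follows from \eqref{pairs} that all but $o(T)$ pairs equal $\{\phi_\mu,\phi_\mu-1\}$. This proves the limit law and the alternation of signs for $u_{\mu_t}(t)$. Both pass to $a_t$, because the mean of $|z_t|$ tends to zero and the limit law has no atom at zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Take
\[
X=L^{\kappa'}\bigl(\sqrt G+D^{3/2}/\delta\bigr),\qquad \eta=\sqrt{X/\delta},
\]
with $\kappa'$ a large absolute constant. Since $D^{3/2}/\delta\le c\sqrt R\,D^{3/2}/N$, our assumptions give $X\le X_0$ for large $C$. Suppose that $|k|\le X$ up to and including time $t$. We show that $|k(t)|\le X/2$, so that the bound persists forever.

By Lemma \ref{pop}(c), a visit to $\mu$ moves $k_\mu$ towards zero whenever $|k_\mu|>2(|U|_\infty+\Lambda\eta\sqrt D)$. Up to time $t$, the quantities $|k|_\infty$, $|u|_\infty$ and $|a|$ are therefore at most
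\[
B=\Lambda(1+\sqrt\rho+\eta\sqrt D).
\]
By Lemma \ref{flow}(a) with $p=\infty$, every history occurs at least $2B$ times in any $T_2=\lceil8mBD\rceil$ consecutive steps of this period.

Let $t'$ maximize $\Phi$ on $[0,t]$, and take $I=[(t'-T_2)_+,t')$. Then $\Gamma\le0$, so \eqref{w3} gives $\sum_I|z|\le\Lambda\eta T_2$. In Lemma \ref{coord}, either all indicators vanish or $I$ starts at time zero. In both cases,
\[
|u(t')|^2\le cG+\Lambda\eta T_2\le\Lambda(G+\eta^2D^{3/2}).
\]
Since $\Phi(t)\le\Phi(t')$, Eq.~\eqref{quad} gives
\[
|k(t)|^2\le\Lambda(G+XD^{3/2}/\delta).
\]
The exponent in $\Lambda$ does not depend on $\kappa'$, so the right side is at most $X^2/4$ when $\kappa'$ is large.

The deterministic game is thus confined to finitely many states, and is eventually periodic. The upper limit on $T$ in the preceding proofs served only to keep $|k|\le X_0$, so it can be dropped.

Finally, let $\rho$ converge and $D\le\sqrt N/L^C$. Then $X\le\Lambda\sqrt D$ and $\eta^2\sqrt D\le\Lambda L^{-C}$. Write $\langle\cdot\rangle$ for the average on the attractor. Letting $T\to\infty$ in \eqref{w2} and \eqref{w3} gives
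\[
\langle|a|\rangle\le\tfrac12+\Lambda\eta,\qquad\langle|z|\rangle\le\Lambda\eta.
\]
Each term on the left of \eqref{pairs} is at least $(|u|-1)_+$. The inequality there gives $\langle(|a|-1)_+\rangle\le\Lambda\eta$, and hence
\[
\langle(|a|-1)_+^2\rangle\le\Lambda\eta B\to0.
\]
The first two moments of $a$ therefore converge to those of the law in Theorem \ref{t2}. Its mean is zero by symmetry. Its second moment is
\[
\E\Bigl(\phi^2-\phi+\frac12\Bigr)=\frac13+\frac1{\pi^2}\sum_{j\ge1}\frac{\E\cos2\pi j\phi}{j^2}=f(\rho).
\]
Multiplying by $\delta^2/(4N)\to1/(2\pi\rho)$ completes the proof.
\end{proof}

\section{Conclusion}

We have shown that the effect of diversity on the MG does not depend on many players sharing the same strategies. In the ranges \eqref{H} and \eqref{T}, the loss is the sum of an overshooting cost and a transient cost, both with explicit constants. Their balance fixes the best diversity in that range for a game of given length. Cross-talk contributes negligibly because no walk on the de Bruijn graph can hold many players near their switching points.

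Three questions remain open. The logarithmic margins exclude a fixed complexity $\alpha>0$, and we have not tried to optimize their exponents. For $D$ above roughly $N^{2/3}$, we have not excluded a slow drift of the scores after the horizon in \eqref{T}. For $D$ above roughly $N^{1/2}$, we have not excluded rare large steps that would raise the variance without changing the mean loss or the limiting distribution.

\begin{thebibliography}{99}
\small
\bibitem{cz} D. Challet and Y.-C. Zhang, Emergence of cooperation and organization in an evolutionary game, \emph{Physica A} 246, 407 (1997).
\bibitem{savit} R. Savit, R. Manuca and R. Riolo, Adaptive competition, market efficiency, and phase transitions, \emph{Phys. Rev. Lett.} 82, 2203 (1999).
\bibitem{cmz} D. Challet, M. Marsili and R. Zecchina, Statistical mechanics of systems with heterogeneous agents: minority games, \emph{Phys. Rev. Lett.} 84, 1824 (2000).
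\bibitem{hc} J. A. F. Heimel and A. C. C. Coolen, Generating functional analysis of the dynamics of the batch minority game with random external information, arXiv:cond-mat/0012045.
\bibitem{marsili} M. Marsili, Market mechanism and expectations in minority and majority games, \emph{Physica A} 299, 93 (2001).
\bibitem{wll} K. Y. M. Wong, S. W. Lim and P. Luo, Diversity and adaptation in large population games, arXiv:cond-mat/0308061.
\bibitem{wlg} K. Y. M. Wong, S. W. Lim and Z. Gao, Effects of diversity on multi-agent systems: minority games, arXiv:cond-mat/0501333.
\bibitem{acosta} G. Acosta, I. Caridi, S. Guala and J. Marenco, The full strategy minority game, arXiv:1101.5828.
\bibitem{zink} M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, \emph{Proc. ICML} (2003).
\bibitem{cm} D. Challet and M. Marsili, Relevance of memory in minority games, arXiv:cond-mat/0004196.
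\bibitem{jhj} P. Jefferies, M. L. Hart and N. F. Johnson, Deterministic dynamics in the minority game, arXiv:cond-mat/0103259.
\bibitem{halasz} G. Hal\'asz, Estimates for the concentration function of combinatorial number theory and probability, \emph{Period. Math. Hungar.} 8, 197 (1977).
\bibitem{tv} T. Tao and V. Vu, Inverse Littlewood--Offord theorems and the condition number of random discrete matrices, \emph{Ann. of Math.} 169, 595 (2009).
\bibitem{berman} S. M. Berman, Local nondeterminism and local times of Gaussian processes, \emph{Indiana Univ. Math. J.} 23, 69 (1973).
\bibitem{kneser} M. Kneser, Summenmengen in lokalkompakten abelschen Gruppen, \emph{Math. Z.} 66, 88 (1956).
\end{thebibliography}

\end{document}
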